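# Vanishing Event Rate in Robust Control of Linear Systems: A Dichotomy, and a Sharp Threshold for Independent Uncertainty Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which uncertain linear systems can be given every exponential decay rate with an arbitrarily small average event rate. The state is measured exactly, the input matrix is known, and the system matrix varies arbitrarily in a compact set. For zero-order-hold control with $n$ states and $m$ inputs there are only two cases. Either $2^{n-m+1}$ events per period suffice for every decay rate and arbitrarily long periods, or the event rate must grow at least linearly for large decay rates. For independent norm-bounded uncertainty blocks of radius $\rho>0$, the two cases are separated by a computable threshold $\rho^*$. The first holds for $\rho<\rho^*$. The second holds for $\rho>\rho^*$, even if arbitrary input waveforms are allowed between events. For such blocks, self-triggered control achieves a vanishing rate if and only if $\rho^*=\infty$. The constructions use short bursts of large inputs, and the event-triggered case $\rho=\rho^*$ is not decided.

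## I. Introduction

Event-triggered control saves communication by updating the input only when a condition on the state calls for it. Tripathy, Kar and Paul [1] combined the static and dynamic triggering rules of [2], [3] with a Riccati design for matched and unmatched uncertainty. Model-based holds [4] and self-triggering [5] pursue the same saving. Such designs show that some event rate is sufficient. They do not say whether the uncertainty makes any positive rate necessary, or whether the matching condition matters for this question.

The closest known limits concern other settings. For a known model, event times carry information and can reduce the bit rate [6], [7]. Parametric uncertainty raises the bit rate needed in discrete time [8]. Under additive disturbances, event-triggering cannot improve the $\ell_2$ gain of optimal periodic control while transmitting less often [9]. The matching condition has been generalized, and its necessity studied, for continuous feedback [10]–[12], where communication is not counted.

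This paper identifies the structure that replaces the matching condition when events are counted. A trigger can stop a motion at the right place even if its speed is uncertain. It cannot correct an uncertain direction. For independent uncertainty blocks, this observation leads to a sharp test.

The nested fast motions used for sufficiency adapt an idea from the theory of almost invariant subspaces [13]. The main technical step is the converse, an evasion lemma that holds against every trigger and every input waveform.

*Summary of contribution:*

- A dichotomy is proved for zero-order-hold control under any compact uncertainty set (Theorem 1).
- For independent norm-bounded blocks, the boundary between the two cases is given by a min–max formula (Theorem 2) and computed by second-order cone programs.
- For the same class, the plants for which self-triggering achieves a vanishing rate are characterized (Theorem 3).
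- For a controllable nominal pair and one block with a positive definite bound, vanishing self-triggered rate is equivalent to the matching condition.
- For networks whose edge weights vary in nontrivial intervals that exclude zero, vanishing event rate is equivalent to strong structural controllability.

*Organization of paper:* Section II states the problem. Sections III and IV treat event-triggered and self-triggered control. Section V gives examples and Section VI concludes. The evasion lemma is proved in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $B^+$ is the pseudo-inverse of $B$. For a subspace $S\subset\mathbb R^n$, $C$ denotes the orthogonal projector onto $S^\perp$.

## II. Preliminaries & problem statement

### A. Preliminaries

*1) System uncertainty:* Consider
$$\dot x=A(t)x+Bu,\qquad A(t)\in\mathcal A. \tag{1}$$
Here $B\in\mathbb R^{n\times m}$ has rank $m\ge1$, the set $\mathcal A$ is compact and nonempty, and $A(\cdot)$ is any measurable function. Put $a=\max_{A\in\mathcal A}\|A\|$. The transition matrix satisfies $\|\Phi(t,s)-I\|\le e^{a|t-s|}-1$.

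The uncertainty has *independent blocks* of radius $\rho>0$ if $\mathcal A$ equals
$$\mathcal A_\rho=\Big\{A_0+\sum_{i=1}^qD_i\Delta_iE_i:\ \|\Delta_i\|\le\rho\Big\}, \tag{2}$$
where the $\Delta_i$ are unrelated real matrices. This class contains all interval matrices. It also contains the matched uncertainty $B\phi$, $\phi^T\phi\le F$, and the unmatched bound $(A-A_0)^T(A-A_0)\le H$ of the kind used in [1].

*2) Control schemes:*

**Definition 1.** A *scheme* is a deterministic rule that generates events $0=t_0<t_1<\cdots$, finitely many in each bounded interval. At $t_k$ it uses $x|_{[0,t_k]}$ to choose a locally integrable input $u_k$ on $[t_k,\infty)$. This input is applied until $t_{k+1}\le\infty$. Whether $t_{k+1}\le t$ depends only on $x|_{[0,t]}$.

The scheme is *zero-order-hold* (ZOH) if every $u_k$ is constant. It is *self-triggered* if $t_{k+1}$ is already determined at $t_k$.

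Nonlinear controllers, dynamic triggers and model-based holds are all allowed. Fixed schedules are self-triggered.

### B. Problem description and statement

Let $N(t)$ be the number of events in $[0,t]$. The *event rate* of a scheme is
$$\sup_{x(0),\,A(\cdot)}\ \limsup_{t\to\infty}N(t)/t .$$
The scheme has *decay rate* $\alpha$ if there is $M$ such that all its trajectories satisfy $\|x(t)\|\le Me^{-\alpha t}\|x(0)\|$.

Let $R_e(\alpha)$ be the infimum of the event rate over ZOH schemes with decay rate $\alpha$. Let $R_s(\alpha)$ be the same infimum over self-triggered ZOH schemes. An empty infimum is $\infty$.

**Problem statement:** Determine when $R_e(\alpha)=0$ for all $\alpha>0$, written $R_e\equiv0$, and when $R_s\equiv0$.

*1) The threshold:* Let $\mathcal S$ be the family of subspaces $S$ with $\operatorname{Im}B\subset S\ne\mathbb R^n$. For the uncertainty (2) and $S\in\mathcal S$, put
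$$\nu(v)=\sum_{i=1}^q\|CD_i\|\,\|E_iv\|,\qquad v\in S.$$
Call $v\in S$ *aligned* if $CA_0v\ne0$ and
$$\operatorname{Im}CD_i\subset\operatorname{span}\{CA_0v\}\quad\text{for every $i$ with }E_iv\ne0.$$
At an aligned state, the velocity transverse to $S$ lies on a line that does not depend on the uncertainty. Define
$$\mu(S)=\sup_{v\text{ aligned}}\frac{\|CA_0v\|}{\nu(v)},\qquad \rho^*=\inf_{S\in\mathcal S}\mu(S). \tag{3}$$
A zero denominator gives $\infty$, and $\mu(S)=0$ if no vector is aligned.

Every $v\in S$ with $\nu(v)=0$ and $CA_0v\ne0$ is aligned. If there is no such $v$, then $CA_0$ vanishes on the kernel of the seminorm $\nu$, so for some $L$
$$\|CA_0v\|\le L\,\nu(v)\qquad\text{for all }v\in S. \tag{4}$$
Thus $\mu(S)=\infty$ exactly when such a $v$ exists, and (4) holds otherwise.

*2) Steering with few events:* The next two notions apply to any compact $\mathcal A$.

**Definition 2.** A unit vector $d\in S^\perp$ is an *exit direction* of $S$ if for every $\delta>0$ there are $v\in S$ and a constant input $\bar u$ with the following property. For every $A(\cdot)$, the solution of (1) from $v$ with input $\bar u$ satisfies $\|Cx(t)-d\|\le\delta$ at some $t\in[0,\delta]$. The direction is *punctual* if this $t$ can be chosen independently of $A(\cdot)$.

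**Definition 3.** A subspace $S$ is *$N$-steerable* if for all $r,\varepsilon>0$ there is a causal rule with the following properties.

- Given an initial state $x_0$ and $w\in S$ with $\|x_0\|,\|w\|\le r$, it applies at most $N$ constant inputs in succession.
- For every $A(\cdot)$, it stops by time $\varepsilon$ at a state within $\varepsilon$ of $x_0+w$.
- Its inputs are bounded above, and their durations are bounded below, by positive constants depending only on $r$ and $\varepsilon$.

Running this rule is called *steering by $w$ with tolerance $\varepsilon$*.

**Lemma 1.** $\operatorname{Im}B$ is $1$-steerable with a fixed duration. If $S$ is $N$-steerable and has an exit direction $d$, then $S+\mathbb Rd$ is $(2N+1)$-steerable. If the durations for $S$ are fixed in advance and $d$ is punctual, the new durations can also be fixed in advance.

*Proof.* For $w\in\operatorname{Im}B$, apply $B^+w/\tau$ for time $\tau$. The error is at most $2r(e^{a\tau}-1)$, which proves the first claim.

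Now let $w=w_0+\lambda d$ with $w_0\in S$, so that $|\lambda|\le r$. If $|\lambda|\le\varepsilon/2$, steer by $w_0$ with tolerance $\varepsilon/2$. Otherwise choose $\delta\in(0,1)$ with
$$r\delta+r(e^{a\delta}-1)+\delta e^{a\delta}\le\varepsilon/8,$$
and take $v,\bar u$ from Definition 2.

*Step 1.* Steer by $\lambda v$ with tolerance $\delta$. The state becomes $x_0+\lambda v+\xi$ with $\|\xi\|\le\delta$.

*Step 2.* Apply $\lambda\bar u$ until the first time that
$$\|C(x-x_0)-\lambda d\|\le\varepsilon/8. \tag{5}$$
Measured from the start of this step, $x(t)=\Phi(t,0)(x_0+\xi)+\lambda x^v(t)$, where $x^v$ is the solution in Definition 2. By the choice of $\delta$, (5) holds when $\|Cx^v(t)-d\|\le\delta$. The step therefore lasts at most $\delta$. The left side of (5) starts above $\varepsilon/4$ and $\dot x$ is bounded, so the duration also has a positive lower bound.

*Step 3.* From the current state $x$, steer by $(I-C)(x_0+w-x)\in S$ with tolerance $\varepsilon/4$.

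The states and displacements in Steps 1 and 3 are bounded in terms of $r$ and $\varepsilon$, so Definition 3 applies to them. The final error is at most $\varepsilon/8+\varepsilon/4$, and the total time is at most $2\delta+\varepsilon/4\le\varepsilon$.

In the punctual case, use all three steps for every $\lambda$, and end Step 2 at the time supplied by Definition 2. ∎

## III. Event-triggered robust control

**Theorem 1.** For every compact $\mathcal A$, exactly one of the following holds.

(a) For every $\alpha>0$ and $T\ge1$, some ZOH scheme has decay rate $\alpha$, a positive minimum inter-event time, and at most $2^{n-m+1}$ events in each interval $[jT,(j+1)T)$. In particular $R_e\equiv0$.

(b) There are $\kappa>0$ and an initial state $x_0\ne0$ such that, against every ZOH scheme, some $A(\cdot)$ gives
$$\|x(t)\|\ge e^{-\kappa(t+N(t))}\|x_0\|\qquad\text{for all }t\ge0. \tag{6}$$
In particular $R_e(\alpha)\ge\alpha/\kappa-1$.

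*Proof.* The conclusions about $R_e$ show that (a) and (b) exclude each other. Start with $S=\operatorname{Im}B$ and add exit directions, one at a time, while any exists.

Suppose this reaches $\mathbb R^n$. By Lemma 1, $\mathbb R^n$ is $(2^{n-m+1}-1)$-steerable. Take $r=1$ and $\varepsilon=e^{-(a+\alpha)T}$. At time $jT$, scale the state and input by $\|x(jT)\|$ and steer by $-x(jT)$. Then set $u=0$ until $(j+1)T$. If $x(jT)=0$, simply use $u=0$. This gives
$$\|x((j+1)T)\|\le e^{aT}\varepsilon\|x(jT)\|=e^{-\alpha T}\|x(jT)\|.$$
Within the period, $\|x\|$ is at most a fixed multiple of $\|x(jT)\|$. Hence (a) holds.

Suppose instead that the process stops at some $S\in\mathcal S$. Then there is $\delta_0\in(0,1)$ such that, for every initial state and constant input, some $A(\cdot)$ gives
$$\|Cx(t)\|\ge\delta_0\|Cx(0)\|,\qquad 0\le t\le\delta_0. \tag{7}$$
If not, there are $\delta_k\to0$, constant inputs $u_k$ and states $x_k$ with $\|Cx_k\|=1$, such that every solution from $x_k$ has $\|Cx(t)\|<\delta_k$ at some $t\le\delta_k$. Along a subsequence, $d_k=-Cx_k$ converges to some $d$. The solution from $x_k+d_k\in S$ is $x(t)+\Phi(t,0)d_k$. At the same time $t$, its projection is within $\delta_k+e^{a\delta_k}-1+\|d_k-d\|$ of $d$. So $d$ is an exit direction, a contradiction.

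Fix a scheme and a nonzero $x_0\in S^\perp$. Build $A(\cdot)$ in consecutive windows. At the start of a window, choose the signal in (7) for the current state and input. End the window at the next event or after time $\delta_0$, whichever comes first.

By causality, later choices do not change earlier events. The windows cannot accumulate, since the events would then accumulate for some admissible $A(\cdot)$. At most $N(t)+t/\delta_0$ windows start in $[0,t]$, so
$$\|x(t)\|\ge\|Cx(t)\|\ge\delta_0^{\,N(t)+t/\delta_0}\|x_0\|.$$
This is (6). ∎

For independent blocks, the threshold (3) tells which case occurs.

**Theorem 2.** Let $\mathcal A=\mathcal A_\rho$ be given by (2).

(a) If $\rho<\rho^*$, then case (a) of Theorem 1 holds.

(b) If $\rho>\rho^*$, then case (b) holds, and (6) can be enforced against every scheme of Definition 1, whether ZOH or not.

(c) Let $\rho>\rho^*$. Suppose that, for some $\beta\ge0$ and $M_0>0$, all unforced solutions of (1) satisfy
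$$\|x(t)\|\ge M_0^{-1}e^{-\beta t}\|x(0)\|,\qquad t\ge0. \tag{8}$$
Then $R_e(\alpha)>0$ for every $\alpha>\beta$.

The converse rests on the following evasion lemma. Given $S\in\mathcal S$, put $G_i=CD_i$ and $\mathcal I=\{i:G_i\ne0\}$. Rescale $D_i$ and $E_i$ by reciprocal factors so that $\|G_i\|=1$ for $i\in\mathcal I$. This changes neither $\mathcal A_\rho$ nor $\nu$, and now $\nu(v)=\sum_{i\in\mathcal I}\|E_iv\|$.

**Lemma 2.** If $\mu(S)<\rho$, there is $c>0$ with the following property. For every nonzero $y_0\in S^\perp$ and every integrable $z:[0,1]\to S$, there are piecewise constant vectors $\theta_i(t)$ with $\|\theta_i(t)\|\le\rho$ such that
$$\psi(t)=y_0+\int_0^t\Big(CA_0z+\sum_{i\in\mathcal I}G_i\theta_i\|E_iz\|\Big)d\tau \tag{9}$$
satisfies
$$\|\psi(t)\|\ge c\,Q(t),\qquad Q(t):=\|y_0\|+\int_0^t\nu(z)\,d\tau, \tag{10}$$
for all $t\in[0,1]$.

*Proof.* See the Appendix. ∎

*Proof of Theorem 2.* (a) Every $S\in\mathcal S$ contains an aligned $v$ with
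$$\gamma_0:=\|CA_0v\|-\rho\,\nu(v)>0. \tag{11}$$
Put $d=CA_0v/\|CA_0v\|$. Alignment gives $CAv=\gamma(A)d$ with $\gamma(A)\ge\gamma_0$ for all $A\in\mathcal A_\rho$. The unforced solution from $kv$ satisfies
$$Cx(t)=k\,d\int_0^t\gamma(A(\tau))\,d\tau+O(kt^2),$$
uniformly in $A(\cdot)$ and $t\le1$. The first term equals $d$ at some $t\le1/(k\gamma_0)$, and the remainder is then $O(1/k)$. Letting $k\to\infty$ shows that $d$ is an exit direction. The process in the proof of Theorem 1 therefore reaches $\mathbb R^n$.

(b) Choose $S\in\mathcal S$ with $\mu(S)<\rho$. Take any input on $[0,1]$ and any initial state with $y_0=Cx(0)\ne0$. Let $\bar x$ be the nominal solution, obtained with $A\equiv A_0$. Write $\bar y=C\bar x$ and $z=(I-C)\bar x$.

Apply Lemma 2 to $y_0$ and $z$. Let $x$ solve, from the same initial state,
$$\dot x=A_0x+Bu+\sum_{i\in\mathcal I}D_i\theta_i(t)\|E_ix\|.$$
This is a trajectory of (1). Indeed, take $\Delta_i=\theta_i(E_ix)^T/\|E_ix\|$ when $i\in\mathcal I$ and $E_ix\ne0$, and $\Delta_i=0$ otherwise.

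Below, $K$ denotes constants independent of the input and the initial state. Since $CB=0$, we have $\dot{\bar y}=CA_0\bar y+CA_0z$. Then (4) and Gronwall's inequality give
$$\|\bar y(t)\|\le KQ(t). \tag{12}$$
The difference $\xi=x-\bar x$ satisfies $\xi(0)=0$ and $\|\dot\xi\|\le K(\|\xi\|+\|\bar y\|+\nu(z))$. As $Q$ is nondecreasing, $\|\xi(t)\|\le KQ(t)$.

Since $x=z+\bar y+\xi$, comparison with (9) gives $\|C\dot x-\dot\psi\|\le K(\|\bar y\|+\|\xi\|)$. Hence
$$\|Cx(t)-\psi(t)\|\le KtQ(t). \tag{13}$$
By (10) and (13), there are $T_0,c'\in(0,1)$ such that
$$\|Cx(t)\|\ge c'Q(t)\ge c'\|Cx(0)\|,\qquad0\le t\le T_0. \tag{14}$$
The input that will be applied until the next event is determined at the start of each window. The window construction of Theorem 1 therefore applies with (14) in place of (7), and gives (6).

(c) Fix $\beta'\in(\beta,\alpha)$. Consider one hold interval, starting at time $0$, and put $\hat x=(x,u)$. By (8) and variation of constants, every solution with constant input satisfies
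$$\|\hat x(0)\|\le Ke^{\beta't}\|\hat x(t)\|. \tag{15}$$
Let $\mathcal N$ be the subspace of initial pairs whose nominal solution satisfies $C\bar x\equiv0$ and $E_i\bar x\equiv0$ for all $i\in\mathcal I$. The perturbations used in (b) vanish on $\mathcal N$. Hence $\mathcal N$ is invariant, in both time directions, under the linear system that those perturbations define. From (15),
$$\operatorname{dist}(\hat x(t),\mathcal N)\ge K^{-1}e^{-\beta't}\operatorname{dist}(\hat x(0),\mathcal N)\ge K^{-1}e^{-\beta't}\|Cx(0)\|. \tag{16}$$

The quantity $Q(T_0)$ is a seminorm of the pair $\hat x$ at the start of a window. By (12) and analyticity of nominal solutions, its kernel is $\mathcal N$. It is therefore at least a constant times the distance to $\mathcal N$.

For $t\in[jT_0,(j+1)T_0]$ with $j\ge1$, two uses of (14) now give
$$\|Cx(t)\|\ge c'\|Cx(jT_0)\|\ge K^{-1}\operatorname{dist}\big(\hat x((j-1)T_0),\mathcal N\big).$$
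Combine this with (16), and use (14) directly for $j=0$. There is then $c''\in(0,1)$ such that $\|Cx(t)\|\ge c''e^{-\beta't}\|Cx(0)\|$ throughout the hold, whatever its length.

Multiplying over successive holds gives $\|x(t)\|\ge(c'')^{N(t)}e^{-\beta't}\|x_0\|$ for $x_0\in S^\perp$. Hence
$$R_e(\alpha)\ge\frac{\alpha-\beta'}{\ln(1/c'')}>0.\qquad∎$$

**Remark 1.** In case (a), the input size, the overshoot and the shortest inter-event time depend on $T$ and $\alpha$. No uniform bound on them is claimed. The lower bounds remain valid when input limits or a prescribed dwell time are imposed, since these only reduce the class of schemes.

## IV. Self-triggered robust control

A self-triggered scheme cannot use the stopping condition (5). The next theorem shows exactly when this matters.

**Theorem 3.** Let $\mathcal A=\mathcal A_\rho$ with $\rho>0$. Then $R_s\equiv0$ if and only if $\rho^*=\infty$. More precisely:

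(a) If $\rho^*=\infty$, case (a) of Theorem 1 is achieved with a fixed $T$-periodic schedule.

(b) If $\rho^*<\infty$, there is $\kappa>0$ such that every self-triggered scheme with decay rate $\alpha$, whether ZOH or not, has event rate at least $\alpha/\kappa-1$. If (8) also holds, then $R_s(\alpha)>0$ for all $\alpha>\beta$.

*Proof.* (a) Every $S\in\mathcal S$ contains $v$ with $\nu(v)=0$ and $CA_0v\ne0$. In the proof of Theorem 2(a), $\gamma(A)$ is then constant, so the exit direction is punctual. Apply the last statement of Lemma 1.

(b) Choose $S$ with $\mu(S)<\infty$, so that (4) holds. The length $\tau\le T_0$ of each window is now known at its start, and (10) is needed only at $t=\tau$.

If $\mathcal I$ is empty, then $\psi\equiv y_0$ and $Q\equiv\|y_0\|$. Otherwise put $s=\int_0^\tau\nu(z)$ and choose $i\in\mathcal I$ with $\int_0^\tau\|E_iz\|\ge s/q$. Take $\theta_i=\pm\rho\,\omega$, where $\|\omega\|=\|G_i\omega\|=1$, and set the other $\theta_j$ to zero. For one of the two signs,
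$$\|\psi(\tau)\|\ge\max\{\|y_0\|-Ls,\ \rho s/q\}\ge c\,Q(\tau),$$
with $c>0$ depending only on $L$, $\rho$ and $q$.

Estimate (13) used only (4) and $\|\theta_i\|\le\rho$. So (14) holds at the end of every window, for suitable $T_0$ and $c'$. The proofs of Theorem 2(b) and (c) then give their lower bounds on $\|x(t)\|$ at all window ends. These times tend to infinity, which suffices for the rate bounds. ∎

Thus event-triggering achieves a vanishing rate and self-triggering does not whenever $0<\rho<\rho^*<\infty$.

### A. Computation of the threshold

The infimum in (3) can be found along a single chain of subspaces.

**Algorithm 1** (computation of $\rho^*$)

1. Set $S=\operatorname{Im}B$ and $\hat\rho=\infty$.
2. If $S=\mathbb R^n$, return $\hat\rho$.
3. If some $v\in S$ has $\nu(v)=0$ and $CA_0v\ne0$, go to line 6.
4. For each $j$ with $\operatorname{rank}CD_j=1$, let $d$ be a unit vector spanning $\operatorname{Im}CD_j$. Maximize $d^TA_0v$ subject to $v\in S$, $CA_0v\in\mathbb Rd$, $\nu(v)\le1$, and $E_iv=0$ whenever $\operatorname{Im}CD_i\not\subset\mathbb Rd$.
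5. If no positive value occurs, return $0$. Otherwise the largest value is $\mu(S)$. Keep a maximizer $v$ and set $\hat\rho\leftarrow\min\{\hat\rho,\mu(S)\}$.
6. Set $S\leftarrow S+\mathbb RA_0v$ and return to line 2.

When line 4 is reached, every aligned vector has $\nu(v)>0$, so its line is one of those examined. The maxima are attained because of (4). At most $q(n-m)$ second-order cone programs are solved.

The output $\hat\rho$ is at least $\rho^*$ by (3). If it were larger, choose $\rho\in(\rho^*,\hat\rho)$. Every selected $v$ would satisfy (11), and Lemma 1 would give $R_e\equiv0$. This contradicts Theorem 2(b). Hence the output is $\rho^*$.

## V. Examples and comparisons

### A. Example 1: Matched and unmatched uncertainty

Consider one block $A_0+D\Delta E$, with $E$ injective and $(A_0,B)$ controllable. Let $C_0=I-BB^+$, so that $C_0D$ is the unmatched component.

By controllability, no $S\in\mathcal S$ is $A_0$-invariant. Hence $\mu(S)=\infty$ whenever $\operatorname{Im}D\subset S$. If $C_0D$ has rank at least two, no vector of $\operatorname{Im}B$ is aligned. If it has rank one, any aligned vector adds $\operatorname{Im}D$ to $S$ in one step. Algorithm 1 then returns the finite number
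$$\rho_1=\max\Big\{\frac{\|C_0A_0Bu\|}{\|C_0D\|\,\|EBu\|}:\ u\ne0,\ C_0A_0Bu\in\operatorname{Im}C_0D\Big\},$$
with $\rho_1=0$ if the set is empty. Table I collects the results.

**Table I.** One block with $E$ injective, $(A_0,B)$ controllable and $\rho>0$.

| $\operatorname{rank}C_0D$ | $\rho^*$ | $R_s\equiv0$ | $R_e\equiv0$ |
|---|---|---|---|
| $0$ (matched) | $\infty$ | yes | yes |
| $1$ | $\rho_1$ | no | yes if $\rho<\rho_1$, no if $\rho>\rho_1$ |
| $\ge2$ | $0$ | no | no |

The two plants simulated in [1] can be read directly from (3). The first is matched and controllable, so $\rho^*=\infty$. The second is
$$\dot x_1=(1+p)x_2,\qquad\dot x_2=x_1+u,\qquad|p|\le\rho,$$
and has $\rho^*=1$. For $0<\rho<1$, four events per period suffice, while $R_s\not\equiv0$. For $\rho\ge1$, the signal $p\equiv-1$ freezes $x_1$, so no controller is robustly stabilizing.

### B. Example 2: Networks with interval weights

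Take a directed graph on $n$ nodes. For each edge $j\to i$ with $i\ne j$, let $a_{ij}(t)$ vary in a compact interval of positive length that excludes zero. The other off-diagonal entries vanish. The diagonal entries lie in arbitrary compact intervals, and all entries vary independently. The columns of $B$ are the coordinate vectors of the actuated nodes.

Colour the actuated nodes black and the rest white. A black node with exactly one white out-neighbour turns that neighbour black. The actuated set is *zero forcing* if repeating this rule turns every node black. This property is equivalent to strong structural controllability with free diagonal entries [14].

For this network, *$R_e\equiv0$ if and only if the actuated set is zero forcing, and $R_s\equiv0$ if and only if every node is actuated.*

To see this, write the system as (2) with $\rho=1$. Use one block per entry, with $D=e_i$ and $E=h_{ij}e_j^T$, where $h_{ij}$ is the half-width of the interval. Let $S$ be spanned by the black nodes.

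- If $j$ turns $i$ black, then $v=e_j$ is aligned and satisfies (11). A zero forcing set therefore gives $R_e\equiv0$.
- Suppose the colouring stops early and $CA_0v\ne0$. Some black node $j$ with $v_j\ne0$ has a white out-neighbour, and hence at least two. So $v$ is not aligned, $\rho^*=0$, and Theorem 2(b) applies.
- If $\operatorname{Im}B\ne\mathbb R^n$, then on $S=\operatorname{Im}B$ the condition $CA_0v\ne0$ implies $\nu(v)>0$. Hence $\rho^*<\infty$, and Theorem 3 applies.

### C. Example 3: Linear growth is attained

Let $\dot y=(I+\Delta)z$ and $\dot z=u$, with $y,z\in\mathbb R^2$, $\|\Delta\|\le\rho$ and $0<\rho<1$. No vector of $\operatorname{Im}B$ is aligned, so $\rho^*=0$. Condition (8) holds for every $\beta>0$, and therefore $R_e(\alpha)>0$ for all $\alpha>0$.

For large $k$, the feedback $u=-k(y+z)$ has the strict common Lyapunov function $\|y\|^2+\|y+z\|^2$. It remains exponentially stabilizing under fast periodic sampling. The plant is invariant under $(y,z,u)(t)\mapsto(y,\lambda z,\lambda^2u)(\lambda t)$. Consequently
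$$R_e(\alpha)=\alpha R_e(1),\qquad 0<R_e(1)<\infty.$$

### D. Example 4: Independence is needed for the explicit test

Let one parameter $|p|\le1$ enter several entries:
$$\dot y_1=z_2+pz_1,\quad \dot y_2=y_1+pz_2,\quad\dot z_1=pz_3+u_1,\quad\dot z_2=u_2,\quad\dot z_3=u_3.$$
At no point of $\operatorname{Im}B$ do the transverse velocities $(z_2+pz_1,\ pz_2)$ lie on one open half-line from the origin. So the analogue of (11) fails.

Now start from $y=0$, $z=(0,k,2k^4)$ with $u=0$, and put $P(t)=\int_0^tp$. Then $y_1=kt+k^4P^2$ first reaches $1$ by time $1/k$. At that time $|P|\le k^{-2}$, so $|y_2|\le2/k$. Thus the $y_1$-axis is an exit direction. The $y_2$-axis follows from the term $y_1$ in $\dot y_2$, and so $R_e\equiv0$.

## VI. Conclusion

For an uncertain linear system under ZOH control, either a bounded number of events achieves any contraction, or the logarithm of the guaranteed contraction is at most proportional to the elapsed time plus the number of events. For independent blocks, the threshold $\rho^*$ separates the two cases, and a more elaborate hold does not move it. Self-triggering achieves a vanishing rate exactly when this threshold is infinite.

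Three questions are left open: the critical value $\rho=\rho^*$, an explicit test for repeated parameters, and the event rate for slow decay rates $\alpha\le\beta$, where stable open-loop motions can help.

## Appendix

*Proof of Lemma 2.* If $\mathcal I$ is empty, then $\psi\equiv y_0$ by (4), and there is nothing to prove. Otherwise let all indices range over $\mathcal I$, and write $\mu=\mu(S)$ and $Ev=(E_iv)_i$. By (4), there is a linear map $\Lambda$ on $E(S)$ with $CA_0v=\Lambda Ev$. Put
$$r=(\rho-\mu)/2,\qquad c_0=r/(4q).$$

Let $\mathcal K$ be the set of pairs of functions $g=(g_i):[0,1]\to E(S)$ and $b=(b_i):[0,1]\to\mathbb R^{\mathcal I}$ that vanish at $0$ and satisfy
$$\sum_ib_i(\sigma)=\sigma,\qquad\|g_i(\sigma)-g_i(\sigma')\|\le b_i(\sigma)-b_i(\sigma')\quad(\sigma'\le\sigma).$$
The $b_i$ are nondecreasing, and all $g_i$ and $b_i$ are $1$-Lipschitz. So $\mathcal K$ is compact in the uniform norm. For $y\in S^\perp$ and a constant $\theta=(\theta_i)$, put
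$$Y(\sigma)=y+\Lambda g(\sigma)+\sum_ib_i(\sigma)G_i\theta_i .$$

### A. Avoiding the origin on one scale

*Claim.* For every $y\ne0$ and $(g,b)\in\mathcal K$, some $\theta$ with all $\|\theta_i\|\le\rho$ gives $Y\ne0$ on $[0,1]$ and $\|Y(1)\|>2c_0$.

Let $U(\sigma)$ be the sum of the spaces $\operatorname{Im}G_i$ with $b_i(\sigma)>0$. It increases with $\sigma$. Let $\sigma_*$ be the supremum of those $\sigma$ with $\dim U(\sigma)\le1$. By continuity of $b$, there is a unit vector $d\in S^\perp$ with $U(\sigma_*)\subset\mathbb Rd$. Define
$$J=\{i:\operatorname{Im}G_i=\mathbb Rd\},\qquad Z=\{\sigma\in[0,\sigma_*]:\ y+\Lambda g(\sigma)\in\mathbb Rd\}.$$
On $[0,\sigma_*]$ we have $b_i=0$ for $i\notin J$. If $Z$ is nonempty, put $\sigma_1=\min Z$ and choose the sign of $d$ so that $d^T(y+\Lambda g(\sigma_1))\ge0$.

Let $\Theta$ be the product of open balls of radius $r$, centred at $(\mu+r)G_i^Td$ for $i\in J$ and at $0$ otherwise. Since $\|G_i^Td\|=1$ for $i\in J$, every $\theta\in\Theta$ satisfies
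$$\|\theta_i\|<\rho\ \text{ for all } i,\qquad d^TG_i\theta_i>\mu\ \text{ for }i\in J. \tag{17}$$

*Up to $\sigma_*$, every $\theta\in\Theta$ avoids the origin.* If $\sigma\le\sigma_*$ is not in $Z$, then $Y(\sigma)\notin\mathbb Rd$. Next, $d^TY(\sigma_1)>0$. This follows from (17) if $\sigma_1>0$, and from $y\ne0$ if $\sigma_1=0$.

For any other $\sigma\in Z$, choose $v\in S$ with $Ev=g(\sigma)-g(\sigma_1)$. Then
$$CA_0v\in\mathbb Rd,\qquad E_iv=0\ \text{ for }i\in\mathcal I\setminus J,\qquad\nu(v)\le\sigma-\sigma_1.$$
So either $CA_0v=0$ or $v$ is aligned. In both cases $\|CA_0v\|\le\mu(\sigma-\sigma_1)$. By (17),
$$d^TY(\sigma)\ge d^TY(\sigma_1)-\mu(\sigma-\sigma_1)+\mu(\sigma-\sigma_1)>0.$$

*After $\sigma_*$, almost every $\theta$ avoids the origin.* For $\sigma_0>\sigma_*$, the map $\theta\mapsto\sum_ib_i(\sigma_0)G_i\theta_i$ has rank at least two. Some $2\times2$ minor therefore stays nonzero near $\sigma_0$. There the equation $Y(\sigma)=0$ expresses two coordinates of $\theta$ as locally Lipschitz functions of $\sigma$ and the remaining coordinates.

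The solutions $\theta$ thus lie in a locally Lipschitz image of a space whose dimension is one less than that of $\theta$. This image has measure zero. Countably many such neighbourhoods cover $(\sigma_*,1]$.

*The endpoint.* Some $i$ has $b_i(1)\ge1/q$. As $\theta_i$ ranges over its ball, $Y(1)$ takes two values more than $r/q=4c_0$ apart. Hence $\|Y(1)\|>2c_0$ on a nonempty open subset of $\Theta$. Any point of this subset outside the null set proves the claim.

### B. A uniform margin

There is $c_1>0$ such that, whenever $\|y\|\ge c_0$ and $(g,b)\in\mathcal K$, some $\theta$ with all $\|\theta_i\|\le\rho$ gives
$$\min_{0\le\sigma\le1}\|Y(\sigma)\|\ge c_1,\qquad\|Y(1)\|\ge2c_0. \tag{18}$$
If $\|y\|\ge L+2c_0$, the choice $\theta=0$ gives $\|Y\|\ge2c_0$ throughout. The remaining data $(y,g,b)$ form a compact set. The $\theta$ supplied by the claim at one point works, with a positive margin, on a neighbourhood of that point. A finite subcover gives $c_1$.

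### C. Passing through all scales

Put $s(t)=\int_0^t\nu(z)$. The integrals $\int_0^tE_iz$ and $\int_0^t\|E_iz\|$ are $1$-Lipschitz functions of $s$. Extend them beyond $s(1)$ by keeping the former constant and letting one of the latter grow with slope one.

Divide the $s$-axis into consecutive stages of lengths $\ell_j=2^j\|y_0\|/c_0$, $j\ge0$. On stage $j$, rescale $s$ to $[0,1]$ and divide the increments of these integrals by $\ell_j$. The result is an element of $\mathcal K$, and $\psi/\ell_j$ has the form $Y$.

Stage $0$ starts with $\|\psi\|=c_0\ell_0$. Suppose stage $j$ starts with $\|\psi\|\ge c_0\ell_j$. By (18), a constant $\theta$ keeps $\|\psi\|\ge c_1\ell_j$ during the stage and ends it with $\|\psi\|\ge2c_0\ell_j=c_0\ell_{j+1}$. The induction continues.

During stage $j$ we have $s\le2\ell_j$ and $\|y_0\|\le c_0\ell_j$. Hence (10) holds with $c=c_1/(2+c_0)$. ∎
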